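# The Optimal Condition Number of the Covariance Matrix of an Arbitrary Subset of Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inspects $M$ vectors in $\mathbb R^m$ and keeps a fraction $\kappa$ of them. For Gaussian vectors, Liu, Wang and Balzano determined how far this can move each extreme eigenvalue of the sample covariance matrix. We ask whether some other family of vectors, random or designed, resists selection better. To leading order in high dimension, none does. We first compute the limiting worst-case condition number $\chi(\kappa)$ of Gaussian vectors, which is strictly smaller than the ratio of the two eigenvalue bounds. We then prove that every family of vectors has worst-case condition number at least $\chi(\kappa)-o(1)$ as $m\to\infty$. Our main result is an Alon–Boppana-type refinement: if $M\le m^{3/2-\varepsilon}$, the lower bound improves to $\chi(\kappa)+c\sqrt{m/M}$. Gaussian vectors match this up to the value of $c$. The same conclusions hold for each extreme eigenvalue after whitening. As an application, we determine the exact high-dimensional trade-off between erasure rate and conditioning for real frames, and show that coming within $\varepsilon$ of it takes redundancy of order $\varepsilon^{-2}$.

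## 1 Introduction

Covariance matrices of data-dependent subsets arise in clustering, robust estimation and signal transmission with erasures. Given $a_1,\dots,a_M\in\mathbb R^m$ and $\Omega\subseteq[M]$, write
$$S_\Omega:=\sum_{i\in\Omega}a_ia_i^T,\qquad S:=S_{[M]}.$$
For $g\sim\mathcal N(0,1)$, let $\mu_-(\kappa)$ and $\mu_+(\kappa)$ be the smallest and largest values of $\mathbb E[g^2\mathbf 1_E]$ over events $E$ of probability $\kappa$. The inequalities of Liu, Wang and Balzano [1, Theorems 1 and 2, Corollary 1] imply the following.

**Fact 1.** *Let the $a_i$ be i.i.d. standard Gaussian and fix $\kappa\in(0,1)$. As $M/m\to\infty$, in probability,*
$$\frac1M\min_{|\Omega|\ge\kappa M}\lambda_{\min}(S_\Omega)\to\mu_-(\kappa),\qquad \frac1M\max_{|\Omega|\le\kappa M}\lambda_{\max}(S_\Omega)\to\mu_+(\kappa).$$

These constants are tight for Gaussian vectors. However, in coding and experimental design one is free to choose the vectors, and the sub-Gaussian bounds of [1] have constants that depend on the distribution. This suggests the following question.

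> Can a different choice of vectors beat the Gaussian constants? If not, how many vectors are needed to come close to them?

To compare families without imposing a normalization, we use the worst-case condition number
$$\mathcal K_\kappa(a_1,\dots,a_M):=\max_{|\Omega|\ge\kappa M}\frac{\lambda_{\max}(S_\Omega)}{\lambda_{\min}(S_\Omega)},$$
where the ratio is $+\infty$ for a singular matrix. Fact 1 does not determine $\mathcal K_\kappa$ even for Gaussian vectors, because its two extremes are attained by different subsets.

### 1.1 Our contributions

First, we show that Gaussian vectors satisfy $\mathcal K_\kappa=\chi(\kappa)+O(\sqrt{m/M})$ for an explicit constant $\chi(\kappa)$; see Theorem 1 and Proposition 1.

Second, we prove a converse for all families of vectors, with no assumption on their norms, angles or distribution; see Theorem 2. It matches both the constant $\chi(\kappa)$ and the order $\sqrt{m/M}$ of the correction. Theorem 3 gives the corresponding converse to Fact 1.

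Finally, we determine which erasure rates and condition numbers are achievable by real frames in high dimension, and the redundancy needed near the boundary; see Theorem 4.

### 1.2 Related Work

**Numerically erasure-robust frames.** Fickus and Mixon [2] introduced the problem of keeping $\mathcal K_\kappa$ small. Besides giving constructions, they showed that erasure rates close to one force poor conditioning in high dimension. This is the closest earlier converse that we know, and it does not match their constructions. Wang [3] showed that Gaussian frames of bounded redundancy tolerate every fixed erasure rate below one. Han and Xu [4] obtained estimates of the correct order for Gaussian matrices under erasures, and [1] gives the constants in Fact 1. Shmalo [5] treats square Gaussian submatrices, whose least singular values can be exponentially small. To our knowledge, neither the optimal constant over all frames nor the optimal dependence on the redundancy was known.

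**Projection pursuit.** Sudakov [6] and Diaconis and Freedman [7] showed that typical projections of high-dimensional data are approximately Gaussian or Gaussian scale mixtures. The leading term of our converse rests on this idea. Atypical projections of *Gaussian* data were studied by Bickel, Kur and Nadler [8] and by Montanari and Zhou [9], and the scale $\sqrt{m/M}$ appears in the latter work. Our second-order term requires an atypical projection of *arbitrary* data that deviates in a prescribed direction.

**Second-order spectral bounds.** Theorem 2 is analogous to the Alon–Boppana bound [10], which limits the expansion of every regular graph of a given degree. As in trace proofs of such bounds, the nonnegativity of a sum over closed walks plays a role. We also borrow from Subag [11] the idea of choosing a new increment according to the Hessian at the current point.

**Notation.** Throughout, $g,g_1,g_2$ are independent standard normal variables and $t_+=\max(t,0)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{L^\ell}$ for moment norms. The Hermite polynomials are $H_j$, so that $H_2(t)=t^2-1$ and $H_4(t)=t^4-6t^2+3$. Positive constants $c,C$ may change between occurrences. They depend only on $\kappa$ unless stated otherwise.

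## 2 Main Results

Section 2.1 treats Gaussian vectors and Section 2.2 treats arbitrary vectors. Section 2.3 outlines the proof of the converse.

### 2.1 The Condition Number for Gaussian Vectors

For an integrable random variable $V$, define
$$T_\kappa(V):=\max_{0\le f\le1,\ \mathbb Ef=\kappa}\mathbb E[Vf]=\min_{s\in\mathbb R}\big\{\kappa s+\mathbb E(V-s)_+\big\}.\tag{1}$$
The equality is the standard formula for the upper tail mean [12], and the minimum is attained at an upper $\kappa$-quantile of $V$. Put
$$\tau_\kappa(\beta):=T_\kappa(g_1^2-\beta g_2^2),\qquad\beta\ge0.$$

**Proposition 1.** *For each $\kappa\in(0,1)$, the function $\tau_\kappa$ has a unique zero $\chi=\chi(\kappa)$. It satisfies $1<\chi<\mu_+(\kappa)/\mu_-(\kappa)$ and*
$$\kappa=\min_{w>0}\frac1w\,\mathbb E\big(w+g_1^2-\chi g_2^2\big)_+.\tag{2}$$
*Moreover, $\kappa\sqrt{\chi(\kappa)}\le c_\star$ for all $\kappa$, and $\kappa\sqrt{\chi(\kappa)}\to c_\star$ as $\kappa\to0$, where*
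$$c_\star:=\frac{4}{3\sqrt{2\pi}}\min_{w>0}\frac{\mathbb E(w+g^2)^{3/2}}{w}.$$

**Theorem 1.** *Fix $\kappa\in(0,1)$. Let $a_1,\dots,a_M$ be i.i.d. standard Gaussian in $\mathbb R^m$, with $m\ge2$. Let $\eta>0$ and suppose that $\epsilon:=(\sqrt m+\eta)/\sqrt M\le c$. Then, with probability at least $1-5e^{-\eta^2}$,*
$$\big|\mathcal K_\kappa(a_1,\dots,a_M)-\chi(\kappa)\big|\le C\epsilon.$$

The proofs are in Appendices A.1 and A.2. We make two remarks.

- The extremal subsets in Fact 1 are cut out by a slab and by the complement of a slab. For the condition number, the extremal region is $\{a:\chi\langle a,e_2\rangle^2-\langle a,e_1\rangle^2\le w\}$, which is bounded by a hyperbola. Here $w$ is the minimizer in (2).
- As $\kappa\to0$, we have $\mu_+/\mu_-\sim\frac{12}{\pi}\kappa^{-2}\log(1/\kappa)$, whereas $\chi\sim c_\star^2\kappa^{-2}$. Dividing the two bounds of Fact 1 therefore loses an unbounded factor.

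**Example 1.** Numerical quadrature gives $c_\star\approx1.47$ and $\chi(1/2)\approx7.7$, while $\mu_+(1/2)/\mu_-(1/2)\approx13.0$. These values are not used in the proofs.

### 2.2 A Lower Bound for Arbitrary Vectors

The following is our main result.

**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\nu\in(0,1/2)$. There exist $c=c(\kappa)>0$ and $m_0=m_0(\kappa,\nu)$ such that the following hold for all $m\ge m_0$ and all $a_1,\dots,a_M\in\mathbb R^m$.*

*(i) For every $M$, we have $\mathcal K_\kappa(a_1,\dots,a_M)\ge\chi(\kappa)-m^{-\nu}$.*

*(ii) If $M\le m^{1+\nu}$, then*
$$\mathcal K_\kappa(a_1,\dots,a_M)\ge\chi(\kappa)+c\sqrt{m/M}.$$

The proof is in Appendix A.5. Together with Theorem 1, part (i) shows that the optimal condition number tends to $\chi(\kappa)$ whenever $m\to\infty$ and $M/m\to\infty$. Part (ii) shows that, for $m\ge m_0$ and $Cm\le M\le m^{1+\nu}$,
$$\inf_{a_1,\dots,a_M\in\mathbb R^m}\mathcal K_\kappa(a_1,\dots,a_M)=\chi(\kappa)+\Theta\big(\sqrt{m/M}\big).$$

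### 2.3 Proof Outline

We choose two random vectors $x,y$ and keep the indices with the largest scores
$$\langle a_i,x\rangle^2-\beta\langle a_i,y\rangle^2.$$
If $x$ and $y$ are independent standard Gaussian vectors, each score is distributed as a multiple of $g_1^2-\beta g_2^2$. This leads to part (i), but the calculation does not see the number of vectors.

For part (ii), we generate $x$ in two stages. Let $u_j=a_j/\|a_j\|$, let $X,Z$ be independent standard Gaussian vectors, and set
$$x=\theta X+(I+Y)Z,\qquad Y=\sum_j c_jH_2(\langle u_j,X\rangle)\,u_ju_j^T.\tag{3}$$
Here $\theta$ is a small constant. The weights $c_j\ge0$ solve a quadratic program that discounts clusters of nearly parallel vectors. The effect of $Y$ is that an index with a large projection in the first stage tends to receive a larger variance in the second.

The difficulty is that the other terms of $Y$ perturb this variance too, and for a structured family their effect can be much larger than the intended one. We control the sign of these perturbations. Fluctuations of the variance help the adversary, because $v\mapsto\mathbb E(vg_1^2-\beta g_2^2-s)_+$ is convex. Their leading correlation with the first stage also helps, because it is a nonnegative sum over triangles. The next lemma turns these two observations into a bound for a single index.

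**Lemma 1.** *Fix $\kappa\in(0,1)$ and $\beta\ge0$. There exist $t_0\in(0,1/2]$ and $c>0$, depending only on $\kappa$ and $\beta$, with the following property.*

*Let $X$ be a standard Gaussian vector of any dimension, independent of $g_1,g_2$, and let $h=\langle u,X\rangle$ for a unit vector $u$. Let $\delta\ge-1$ be a polynomial in $X$ of degree at most four with $\mathbb E\delta=0$, and put $A_j=\mathbb E[H_j(h)\delta]$. Suppose that $0<t\le t_0$ and*
$$A_2\ge0,\qquad\sqrt t\,|A_4|\le3A_2^{3/2}.\tag{4}$$
*Then $\xi:=\sqrt t\,h+\sqrt{(1-t)(1+\delta)}\,g_1$ satisfies*
$$T_\kappa(\xi^2-\beta g_2^2)\ge\tau_\kappa(\beta)+c\,tA_2.$$

Summing over the indices and using concentration to select one realization of $(x,y)$ gives the following.

**Proposition 2.** *Fix $\kappa\in(0,1)$ and $\nu\in(0,1/2)$, and let $m\ge m_0(\kappa,\nu)$. Suppose that $S$ has condition number at most $\chi(\kappa)+1$, and let $k\in\{\lfloor\kappa M\rfloor,\lceil\kappa M\rceil\}$. In each of the cases*

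*(i) $\beta\in[0,\chi(\kappa)]$ and $\Delta=-m^{-\nu}$,*

*(ii) $\beta\in\{0,\chi(\kappa)\}$, $M\le m^{1+\nu}$ and $\Delta=c\sqrt{m/M}$,*

*there exist $\Omega$ with $|\Omega|=k$ and $\lambda\in[\lambda_{\min}(S),\lambda_{\max}(S)]$ such that*
$$\lambda_{\max}(S_\Omega)-\beta\lambda_{\min}(S_\Omega)\ge\lambda\,\tau_\kappa(\beta)+\Delta\,\frac{\operatorname{tr}S}{m}.\tag{5}$$

Lemma 1 and Proposition 2 are proved in Appendices A.3 and A.4.

## 3 Extension to the Extreme Eigenvalues

The constants in Fact 1 are also optimal individually. The natural normalization compares a subset with the whole family. For vectors spanning $\mathbb R^m$, put
$$\widetilde S_\Omega:=S^{-1/2}S_\Omega S^{-1/2}.$$
Its extreme eigenvalues are the smallest and largest fractions of the total energy that $\Omega$ retains in any direction.

**Theorem 3.** *Fix $\kappa\in(0,1)$ and $\nu\in(0,1/2)$, let $m\ge m_0(\kappa,\nu)$, and let $a_1,\dots,a_M$ span $\mathbb R^m$. Put $\Delta=c\sqrt{m/M}$ if $M\le m^{1+\nu}$, and $\Delta=-m^{-\nu}$ otherwise. Then*
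$$\min_{|\Omega|\ge\kappa M}\lambda_{\min}(\widetilde S_\Omega)\le\mu_-(\kappa)-\Delta,\qquad\max_{|\Omega|\le\kappa M}\lambda_{\max}(\widetilde S_\Omega)\ge\mu_+(\kappa)+\Delta.$$
*Conversely, in the setting of Theorem 1, with probability at least $1-3e^{-\eta^2}$, the minimum is at least $\mu_-(\kappa)-C\epsilon$ and the maximum is at most $\mu_+(\kappa)+C\epsilon$.*

The proof is in Appendix B. For instance, $\mu_-(1/2)\approx0.0713$. Hence every spanning data set of sufficiently high dimension has a half that carries less than $7.2\%$ of the energy in some direction.

## 4 Application to Numerically Erasure-Robust Frames

### 4.1 Problem Setup

A signal $z\in\mathbb R^m$ is transmitted through its coefficients $\langle a_i,z\rangle$. The channel adds noise, and an adversary erases a fraction $p$ of the coefficients. The stability of least-squares recovery is governed by the condition number of the surviving vectors.

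**Definition 1** (Fickus and Mixon [2]). A family $a_1,\dots,a_M\in\mathbb R^m$ is a *$(p,R)$-numerically erasure-robust frame*, or $(p,R)$-NERF, if $\mathcal K_{1-p}(a_1,\dots,a_M)\le R^2$.

The square appears because $R$ bounds a ratio of singular values.

### 4.2 The Optimal Trade-off

**Theorem 4.** *Fix $p\in(0,1)$ and let $R_\star=\sqrt{\chi(1-p)}$. Let $M(m,R)$ be the smallest size of a $(p,R)$-NERF in $\mathbb R^m$, with $M(m,R)=\infty$ if none exists.*

*(i) If $R<R_\star$, then $M(m,R)=\infty$ for all sufficiently large $m$.*

*(ii) At the threshold, $M(m,R_\star)\ge m^{3/2-o(1)}$.*

*(iii) There are $c,C>0$ depending only on $p$ such that, for every $\varepsilon\in(0,1]$ and all sufficiently large $m$,*
$$\frac{c\,m}{\varepsilon^2}\le M(m,R_\star+\varepsilon)\le\frac{C\,m}{\varepsilon^2}.$$

The proof is in Appendix C. By (2), the critical erasure rate for a given $R>1$ is
$$p_\star(R)=1-\min_{v>0}\mathbb E\big(1+v(g_1^2-R^2g_2^2)\big)_+,$$
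and $1-p_\star(R)\sim c_\star/R$ as $R\to\infty$.

## 5 Conclusions and Limitations

The Gaussian constants for covariance matrices of arbitrary subsets are limits for all high-dimensional families of vectors. Every family of moderate redundancy misses them by at least order $\sqrt{m/M}$, and Gaussian vectors miss them by at most this order.

We have not identified the best coefficient of $\sqrt{m/M}$. We also do not claim that the range of $M$ in Theorem 2(ii) or the error term in Theorem 2(i) is optimal. All results concern real vectors, and the frames that attain our upper bounds are random.

---

# Appendices

The standard tools used below are stated as Lemmas 2–5 in Appendix D.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Every admissible $f$ in (1) satisfies $\mathbb E[g_2^2f]\ge\mu_-(\kappa)>0$. Hence
$$\tau_\kappa(\beta')\ge\tau_\kappa(\beta)+\mu_-(\kappa)(\beta-\beta'),\qquad0\le\beta'\le\beta.\tag{6}$$
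Thus $\tau_\kappa$ is strictly decreasing, and it is clearly continuous. We have $\tau_\kappa(1)>0$ because $g_1^2-g_2^2$ is centered and nonconstant. For $\beta>0$ we have $\tau_\kappa(\beta)<\mu_+-\beta\mu_-$, because $g_1^2$ and $-g_2^2$ have distinct, almost surely unique maximizers in (1). This proves the existence and uniqueness of $\chi$, and its bounds.

For $V=g_1^2-\chi g_2^2$, the expression minimized in (1) is positive when $s\ge0$, and its minimum is zero. Its minimizer is therefore negative. Substituting $s=-w$ and dividing by $w$ gives (2).

Let $\varphi$ be the standard normal density. Equation (2) says that $\kappa\sqrt\chi=\min_wf_\chi(w)$, where
$$f_\chi(w)=\frac1w\,\mathbb E\int_{\mathbb R}(w+g^2-z^2)_+\,\varphi(z/\sqrt\chi)\,dz.$$
As $\chi\to\infty$, this increases to $\frac4{3\sqrt{2\pi}}w^{-1}\mathbb E(w+g^2)^{3/2}$. Therefore $\kappa\sqrt\chi\le c_\star$.

Equation (2) also gives $\kappa\ge\mathbb P(g_1^2>\chi g_2^2)$, so $\chi\to\infty$ as $\kappa\to0$. Fix $\chi_0>c_\star^2$. The function $f_{\chi_0}(w)$ tends to $\infty$ as $w\to0$ and to $\sqrt{\chi_0}>c_\star$ as $w\to\infty$. Hence the minimizers of $f_\chi$, for $\chi\ge\chi_0$, lie in a fixed compact subset of $(0,\infty)$. Dini's theorem now gives $\min f_\chi\to c_\star$. ∎

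### A.2 Proof of Theorem 1

**A uniform deviation bound.** Fix $\beta_1,\beta_2\ge0$ and $s\in\mathbb R$. For unit vectors $x,y$, put
$$F_{x,y}(a)=(\beta_1\langle a,x\rangle^2-\beta_2\langle a,y\rangle^2-s)_+.$$
We claim that, for $\epsilon\le1$, with probability at least $1-e^{-\eta^2}$,
$$\sup_{x,y}\Big|\frac1M\sum_iF_{x,y}(a_i)-\mathbb EF_{x,y}(a_1)\Big|\le C(\beta_1,\beta_2,s)\,\epsilon.\tag{7}$$

The sub-exponential norm of $F_{x,y}(a_1)$ is at most $C$. That of $F_{x,y}(a_1)-F_{x',y'}(a_1)$ is at most $C\max(\|x-x'\|,\|y-y'\|)$. For each $j\ge0$, take a $2^{-j}$-net of pairs in this metric with at most $(3\cdot2^j)^{2m}$ points. Link each point of level $j\ge1$ to a nearest point of level $j-1$.

Apply Lemma 5 to the points of level $0$ and to the links at level $j$, with $z_j=C'(j+1)m+\eta^2$. For a large absolute constant $C'$, the total failure probability is at most $e^{-\eta^2}$. Summing along chains bounds the supremum by $C\sum_j2^{-j}(\sqrt{z_j/M}+z_j/M)\le C\epsilon$. This proves (7).

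**Upper bound.** Let $|\Omega|\ge\kappa M$, and let $x,y$ be orthonormal eigenvectors of $S_\Omega$ for its largest and smallest eigenvalues. For $s\le0$,
$$\beta_1\lambda_{\max}(S_\Omega)-\beta_2\lambda_{\min}(S_\Omega)\le\kappa Ms+\sum_{i=1}^MF_{x,y}(a_i).$$
Take $(\beta_1,\beta_2)=(1,\chi)$ and then $(0,1)$. In each case let $s$ be the minimizer in (1) for $\beta_1g_1^2-\beta_2g_2^2$, which is negative. By (7), simultaneously for all such $\Omega$,
$$\lambda_{\max}(S_\Omega)-\chi\lambda_{\min}(S_\Omega)\le C\epsilon M,\qquad\lambda_{\min}(S_\Omega)\ge(\mu_-(\kappa)-C\epsilon)M.\tag{8}$$
For small $\epsilon$, division gives $\mathcal K_\kappa\le\chi+C\epsilon$.

**Lower bound.** Put $Q_i=\langle a_i,e_1\rangle^2-\chi\langle a_i,e_2\rangle^2$. Choose $s_1$ with $\mathbb P(Q_1>s_1)=\kappa+\epsilon$, and let $\Omega=\{i:Q_i>s_1\}$. For small $\epsilon$,
$$\mathbb E[Q_1\mathbf 1_{Q_1>s_1}]\ge\tau_\kappa(\chi)-|s_1|\epsilon\ge-C\epsilon.$$
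Hoeffding's inequality gives $|\Omega|\ge\kappa M$, and Lemma 5 gives $\sum_{i\in\Omega}Q_i\ge-C\epsilon M$. Each fails with probability at most $e^{-\eta^2}$. Hence $\lambda_{\max}(S_\Omega)-\chi\lambda_{\min}(S_\Omega)\ge-C\epsilon M$. The second bound in (8) now gives $\mathcal K_\kappa\ge\chi-C\epsilon$. ∎

### A.3 Proof of Lemma 1

Constants in this proof depend only on $\kappa$ and $\beta$. Write $\tau=\tau_\kappa(\beta)$ and $d=\|\delta\|_{L^2}$. Define
$$\Psi_s(a,v)=\mathbb E\big((a+\sqrt v\,g_1)^2-\beta g_2^2-s\big)_+,$$
$$F_0(s)=\kappa s+\Psi_s(0,1),\qquad F(s)=\kappa s+\mathbb E\,\Psi_s\big(\sqrt t\,h,(1-t)(1+\delta)\big).$$
By (1), $\min F_0=\tau$ and $\min F=T_\kappa(\xi^2-\beta g_2^2)$.

**Step 1: Properties of $\Psi$.** The convex function $F_0$ has a unique minimizer, which is positive when $\beta=0$. Let $J$ be a compact interval containing it in its interior, with $J\subset(0,\infty)$ when $\beta=0$.

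For every $s$, the function $v\mapsto\Psi_s(0,v)$ is convex on $[0,\infty)$. Let $f_1$ be the density of $g_1^2$ and put $w=\beta g_2^2+s$. Differentiating twice gives
$$\partial_v^2\Psi_s(0,v)=v^{-3}\,\mathbb E\big[w^2f_1(w/v)\mathbf 1_{w>0}\big].$$
This is continuous and positive for $s\in J$ and $v>0$. We can therefore fix $c_0>0$ such that
$$F_0(s)\ge\tau+c_0\quad(s\notin J),\qquad\partial_v^2\Psi_s(0,v)\ge c_0\quad(s\in J,\ \tfrac12\le v\le\tfrac32).\tag{9}$$

The function $\Psi_s$ is even in $a$ and satisfies $\partial_v\Psi_s=\frac12\partial_a^2\Psi_s$. Since $|(z^2-w)_+-z^2|\le|w|$, we can write
$$\Psi_s(a,v)=a^2+v+\mathbb E\,b_s(a+\sqrt v\,g_1),\qquad\sup|b_s|\le\beta+|s|.\tag{10}$$
Consequently $\partial_v\Psi_s$ and each of its partial derivatives are bounded uniformly over $a\in\mathbb R$, $v\ge1/4$ and $s\in J$.

**Step 2: The case $d\le d_0$, for a small constant $d_0$.** The variable $\xi_1=\sqrt t\,h+\sqrt{1-t}\,g_1$ is standard normal. We have $\|\xi\|_{L^2}=1$ and $\|\xi-\xi_1\|_{L^2}\le d$. Thus $\mathbb E|\xi^2-\xi_1^2|\le2d$, and $|F-F_0|\le2d$ everywhere. If $4d_0<c_0$, then (9) shows that $F$ attains its minimum in $J$.

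Fix $s\in J$. For all $a$ and all $\delta\ge-1$,
$$\Psi_s(a,(1-t)(1+\delta))=\Psi_s+(1-t)\delta\,\partial_v\Psi_s+\tfrac12(1-t)^2\delta^2\,\partial_v^2\Psi_s+O(|\delta|^3),\tag{11}$$
with the functions on the right evaluated at $(a,1-t)$. For $\delta\ge-1/2$ this is Taylor's theorem. For $-1\le\delta<-1/2$, equation (10) bounds the remainder by a constant, which suffices.

Set $a=\sqrt t\,h$ and take expectations in (11). The first term gives $\Psi_s(0,1)$.

For the last two terms, (9) and the derivative bounds give
$$\partial_v^2\Psi_s(\sqrt t\,h,1-t)\ge c_0-C(\sqrt t\,|h|+t).$$
Lemma 2 gives $\mathbb E[\delta^2|h|]\le Cd^2$ and $\mathbb E|\delta|^3\le Cd^3$. These two terms therefore contribute at least $(c_0/8-C\sqrt t-Cd)d^2$. This is nonnegative when $t_0$ and $d_0$ are small.

For the linear term, Gaussian integration by parts and the heat semigroup property give the Hermite expansion
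$$\partial_v\Psi_s(\sqrt t\,h,1-t)=\sum_{j\ge0}\frac{t^{j/2}}{j!}\,\partial_a^j\partial_v\Psi_s(0,1)\,H_j(h).$$
The odd coefficients vanish. Moreover, $\delta$ is orthogonal to constants and to $H_j(h)$ for $j>4$. Using the heat equation, (9) and (4), we obtain
$$\mathbb E\big[\delta\,\partial_v\Psi_s(\sqrt t\,h,1-t)\big]=tA_2\,\partial_v^2\Psi_s(0,1)+\frac{t^2A_4}6\,\partial_v^3\Psi_s(0,1)\ge c_0tA_2-C(tA_2)^{3/2}.$$
Since $A_2\le\sqrt2\,d$, the right side is at least $c_0tA_2/2$ for small $d_0$. Hence $F\ge F_0+c_0tA_2/4$ on $J$, which proves the lemma in this case. We now fix $d_0$.

**Step 3: The case $d>d_0$.** By Lemma 2, $\mathbb E|\delta|\ge d_1$ for a constant $d_1\in(0,1]$. Since $\min(\delta^2,|\delta|)\ge\frac{d_1}2(|\delta|-\frac{d_1}2)$, we have $\mathbb E\min(\delta^2,|\delta|)\ge d_1^2/4$.

For $s\in J$, convexity and (9) give
$$\mathbb E\Psi_s(0,1+\delta)\ge\Psi_s(0,1)+\frac{c_0}4\,\mathbb E\min(\delta^2,|\delta|).$$
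For $s\notin J$, we use Jensen's inequality and the first bound in (9). Together these yield
$$\kappa s+\mathbb E\Psi_s(0,1+\delta)\ge\tau+c_1\quad\text{for all }s,\qquad c_1:=c_0d_1^2/16.$$

Put $\xi_0=\sqrt{1+\delta}\,g_1$. Then $\|\xi-\xi_0\|_{L^2}\le2\sqrt t$, so $\mathbb E|\xi^2-\xi_0^2|\le4\sqrt t$. After decreasing $t_0$, we conclude that $\min F\ge\tau+c_1/2$.

Finally, $\delta\ge-1$ and $\mathbb E\delta=0$ imply $\mathbb E|\delta|\le2$. Lemma 2 then gives $tA_2\le\sqrt2\,d\le C$. Thus $c_1/2\ge c\,tA_2$ for a suitable $c>0$. ∎

### A.4 Proof of Proposition 2

Put $K=\chi(\kappa)+1$ and $\alpha=M/m\ge1$. Rescale so that $\operatorname{tr}S=M$, which gives $\|S\|\le K\alpha$. Write $a_i=r_iu_i$ with $r_i\ge0$ and $\|u_i\|=1$, and put $\rho_{ij}=\langle u_i,u_j\rangle$. Steps 1–5 prove case (ii), and Step 6 treats case (i).

**Step 1: The weights.** Let $G=\{i:r_i^2\ge1/2\}$. Then
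$$\sum_{i\in G}r_i^2\ge M/2,\qquad\Big\|\sum_{i\in G}u_iu_i^T\Big\|\le2K\alpha.\tag{12}$$
Minimize
$$\frac12\sum_{j,l\in G}q_jq_l\rho_{jl}^4-\sum_{j\in G}q_j$$
over $q\in[0,\infty)^G$. A minimizer exists because the quadratic part is at least $\frac12\|q\|^2$ on this set. The optimality conditions say that $\sum_lq_l\rho_{jl}^4\ge1$ for all $j\in G$, with equality when $q_j>0$. In particular, $q_j\le1$.

Set $c_j=\alpha^{-1/2}q_j$ for $j\in G$, and $c_j=0$ otherwise. Then
$$0\le c_j\le\alpha^{-1/2},\qquad\sum_jc_j\rho_{ij}^4\ge\alpha^{-1/2}\ \ (i\in G),\qquad\sum_{j,l}c_jc_l\rho_{jl}^4=\frac1\alpha\sum_jq_j\le m.\tag{13}$$

**Step 2: The random directions.** Let $\theta=\sqrt{t_0}$, with $t_0$ from Lemma 1. Let $X,Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $h_j=\langle u_j,X\rangle$. Define $Y$ and $x$ by (3), and set
$$B=\mathbb EY^2,\qquad\Gamma=\mathbb E\,xx^T=(1+\theta^2)I+B,\qquad y=\Gamma^{1/2}Z'.$$
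Lemma 3 and (13) give $\operatorname{tr}B=2\sum_{j,l}c_jc_l\rho_{jl}^4\le2m$. Therefore
$$N:=\operatorname{tr}\Gamma\in[m,4m],\qquad W:=\operatorname{tr}(S\Gamma)\le4KM.$$
The number $\lambda:=W/N$ lies in $[\lambda_{\min}(S),\lambda_{\max}(S)]$. Define
$$Q_i=\langle a_i,x\rangle^2-\beta\langle a_i,y\rangle^2,\qquad D(s)=\kappa Ms+\sum_i(Q_i-s)_+.$$

**Step 3: The gain in expectation.** Fix $i\in[M]$ and put
$$V_i=\|(I+Y)u_i\|^2,\qquad n_i=\mathbb EV_i=1+u_i^TBu_i,\qquad\delta_i=V_i/n_i-1,$$
$$t_i=\frac{\theta^2}{\theta^2+n_i},\qquad\omega_i=a_i^T\Gamma a_i=r_i^2(\theta^2+n_i).$$
Given $X$, the variable $\langle u_i,x\rangle$ is normal with mean $\theta h_i$ and variance $V_i$. Hence $Q_i$ has the law of $\omega_i(\xi^2-\beta g_2^2)$, where $\xi$ is as in Lemma 1 with $(h,\delta,t)=(h_i,\delta_i,t_i)$. Here $t_i\le t_0$, and $\delta_i\ge-1$ is a centered polynomial of degree at most four.

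To verify (4), expand
$$V_i=1+2\sum_jc_j\rho_{ij}^2H_2(h_j)+\sum_{j,l}c_jc_l\,\rho_{ij}\rho_{jl}\rho_{li}\,H_2(h_j)H_2(h_l),$$
and introduce the nonnegative sums
$$\gamma_i=\sum_jc_j\rho_{ij}^4,\qquad\sigma_i=\sum_{j,l}c_jc_l\,\rho_{ij}^2\rho_{jl}^2\rho_{li}^2.$$
Write $A_{2,i}$ and $A_{4,i}$ for the coefficients in Lemma 1. By Lemma 3,
$$n_iA_{2,i}=4\gamma_i+8\sigma_i\ge0,\qquad n_iA_{4,i}=24\sum_{j,l}c_jc_l\,(\rho_{ij}\rho_{jl}\rho_{li})\,\rho_{ij}^2\rho_{il}^2.$$
Cauchy–Schwarz bounds the absolute value of the last sum by $\gamma_i\sqrt{\sigma_i}$. Since $\gamma_i\le n_iA_{2,i}/4$ and $\sigma_i\le n_iA_{2,i}/8$, we get
$$|A_{4,i}|\le3\sqrt{n_i}\,A_{2,i}^{3/2}.$$
As $t_in_i\le1$, condition (4) holds.

By (1) and Lemma 1, for every $s\in\mathbb R$,
$$\mathbb ED(s)\ge\sum_iT_\kappa(Q_i)\ge W\tau_\kappa(\beta)+c\sum_i\omega_it_iA_{2,i}\ge W\tau_\kappa(\beta)+\frac{4c\theta^2}{\sqrt\alpha}\sum_{i\in G}\frac{r_i^2}{n_i}.$$
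The last inequality uses $\omega_it_i=\theta^2r_i^2$ and (13). Now
$$\sum_ir_i^2n_i=M+\operatorname{tr}(SB)\le(1+2K)M.$$
Cauchy–Schwarz and (12) therefore give $\sum_{i\in G}r_i^2/n_i\ge M/(4+8K)$. Thus, for some $c_2=c_2(\kappa)>0$,
$$\mathbb ED(s)\ge W\tau_\kappa(\beta)+c_2M\alpha^{-1/2}\qquad\text{for all }s.\tag{14}$$

**Step 4: Concentration.** By (12) and (13), for any real numbers $b_j$,
$$\Big\|\sum_jc_jb_ju_ju_j^T\Big\|\le2K\sqrt\alpha\,\max_j|b_j|.$$
The Jacobians of $x$ are
$$\partial_Zx=I+Y,\qquad\partial_Xx=\theta I+2\sum_jc_jh_j\langle u_j,Z\rangle u_ju_j^T.$$
The variables $H_2(h_j)$ and $h_j\langle u_j,Z\rangle$ are uniformly sub-exponential. Hence, for every $\ell\ge2$, the operator norms of both Jacobians have $L^\ell$ norm at most $C_\ell\Lambda$, where
$$\Lambda:=\sqrt\alpha\,\log(eM).$$
Also $\|\partial_{Z'}y\|=\|\Gamma\|^{1/2}\le(2+\mathbb E\|Y\|^2)^{1/2}\le C\Lambda$. Lemma 2, applied to $\|x\|^2$ and $\|y\|^2$, shows that $\|x\|$ and $\|y\|$ have $L^\ell$ norm at most $C_\ell\sqrt m$.

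As a function of $(x,y)$, the quantity $D(s)$ is a maximum of functions $x^TS_\Omega x-\beta y^TS_\Omega y+\text{const}$. Its local Lipschitz constant is therefore at most $C\alpha(\|x\|+\|y\|)$. The chain rule, Hölder's inequality and Lemma 4 give, for every $s$,
$$\Big\|\frac{D(s)-\mathbb ED(s)}M\Big\|_{L^\ell}+\Big\|\frac{\|x\|^2}N-1\Big\|_{L^\ell}+\Big\|\frac{\|y\|^2}N-1\Big\|_{L^\ell}\le\frac{C_\ell\Lambda}{\sqrt m}.\tag{15}$$

**Step 5: Selecting a subset.** Let $\Omega$ index the $k$ largest $Q_i$, and let $s^*$ be the $k$-th largest value. By Markov's inequality, $\sum_i|Q_i|\le2(1+\beta)W$ with probability at least $1/2$. On this event, for large $m$,
$$|s^*|\le\frac{\sum_i|Q_i|}{\min(k,M-k+1)}\le L,$$
where $L$ depends only on $\kappa$.

Put $\epsilon=\alpha^{-1/2}/\log m$ and take an $\epsilon$-net of $[-L,L]$ with at most $C/\epsilon$ points. By (15), the three quantities inside its norms are at most $\epsilon$ in absolute value, at every net point, except with probability
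$$\frac{C_\ell}{\epsilon}\Big(\frac{\Lambda}{\epsilon\sqrt m}\Big)^\ell.\tag{16}$$
Since $\alpha\le m^\nu$, we have $\Lambda/(\epsilon\sqrt m)\le Cm^{\nu-1/2}\log^2m$ and $\epsilon\ge1/m$. For a sufficiently large fixed $\ell=\ell(\nu)$, expression (16) tends to zero. So for large $m$ some realization satisfies all of these bounds, and we fix it.

The function $D$ is $M$-Lipschitz in $s$. Using (14), we obtain
$$\sum_{i\in\Omega}Q_i=D(s^*)+(k-\kappa M)s^*\ge W\tau_\kappa(\beta)+c_2M\alpha^{-1/2}-C\epsilon M.$$
On the other hand,
$$\frac1N\sum_{i\in\Omega}Q_i\le(1+\epsilon)\lambda_{\max}(S_\Omega)-\beta(1-\epsilon)\lambda_{\min}(S_\Omega).$$
Since $\|S_\Omega\|\le K\alpha$ and $m\le N\le4m$, it follows that
$$\lambda_{\max}(S_\Omega)-\beta\lambda_{\min}(S_\Omega)\ge\lambda\tau_\kappa(\beta)+\alpha\Big(\frac{c_2}{4\sqrt\alpha}-C\epsilon\Big).\tag{17}$$
For large $m$, the expression in parentheses is at least $c_2/(8\sqrt\alpha)$. This proves case (ii).

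**Step 6: Case (i).** Take $x,y$ to be independent standard Gaussian vectors, so that $N=m$ and $W=M$. Then $Q_i$ has the law of $r_i^2(g_1^2-\beta g_2^2)$, and (1) gives (14) with $c_2=0$. The proof of (15) applies with $\Lambda=1$, uniformly in $M$ and in $\beta\in[0,\chi]$.

Repeat Step 5 with $\epsilon=m^{-\nu}/\log m$. Expression (16) again tends to zero for large $\ell$. Inequality (17), with $c_2=0$, gives (5) for large $m$. ∎

### A.5 Proof of Theorem 2

We may assume $M\ge m$, since otherwise $\mathcal K_\kappa=\infty$, and we may take $c\le1$. If the condition number of $S$ exceeds $\chi+1$, then $\Omega=[M]$ proves both parts. Otherwise we apply Proposition 2 with $k=\lceil\kappa M\rceil$.

For part (ii), take $\beta=\chi$. Since $\tau_\kappa(\chi)=0$ and $\lambda_{\min}(S_\Omega)\le\operatorname{tr}S/m$, inequality (5) gives
$$\lambda_{\max}(S_\Omega)\ge\big(\chi+c\sqrt{m/M}\big)\lambda_{\min}(S_\Omega).$$

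For part (i), fix $\nu'\in(\nu,1/2)$. Use case (i) of the proposition with exponent $\nu'$ and $\beta=\chi-m^{-\nu}$. By (6), $\tau_\kappa(\beta)\ge\mu_-(\kappa)m^{-\nu}$. Therefore, for large $m$,
$$\lambda_{\max}(S_\Omega)-\beta\lambda_{\min}(S_\Omega)\ge\Big(\frac{\mu_-(\kappa)m^{-\nu}}{\chi+1}-m^{-\nu'}\Big)\frac{\operatorname{tr}S}m>0.$$
Hence $\mathcal K_\kappa\ge\beta$. ∎

## B Proof for Section 3

*Proof of Theorem 3.* Apply Proposition 2 to the vectors $S^{-1/2}a_i$, with $\beta=0$ and $k=\lfloor\kappa M\rfloor$. Their full matrix is the identity, so $\lambda=1$. Since $\tau_\kappa(0)=\mu_+(\kappa)$, this proves the bound on the largest eigenvalue. The bound on the smallest follows by applying this result with $1-\kappa$ and using
$$\widetilde S_\Omega=I-\widetilde S_{[M]\setminus\Omega},\qquad\mu_-(\kappa)=1-\mu_+(1-\kappa).\tag{18}$$

For Gaussian vectors, (7) with $(\beta_1,\beta_2,s)=(1,0,0)$ gives $\|S\|\le(1+C\epsilon)M$. Together with the second bound in (8), this yields
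$$\lambda_{\min}(\widetilde S_\Omega)\ge\frac{\lambda_{\min}(S_\Omega)}{\|S\|}\ge\mu_-(\kappa)-C\epsilon$$
for all $|\Omega|\ge\kappa M$. The same bound at $1-\kappa$, combined with (18), controls the largest eigenvalue. We used (7) three times, which gives the stated probability. ∎

## C Proof for Section 4

*Proof of Theorem 4.* Put $\kappa=1-p$. Part (i) follows from Theorem 2(i). Part (ii) follows from Theorem 2(ii), because $\nu<1/2$ is arbitrary.

For the upper bound in (iii), apply Theorem 1 with $\eta=2$ and $M=\lceil Cm/\varepsilon^2\rceil$, where $C$ is large. With positive probability,
$$\mathcal K_\kappa\le\chi(\kappa)+2\varepsilon\le(R_\star+\varepsilon)^2.$$

For the lower bound, consider a $(p,R_\star+\varepsilon)$-NERF of size $M$. If $M>m^{4/3}$, then $M\ge m/\varepsilon^2$ for large $m$. Otherwise Theorem 2(ii) with $\nu=1/3$ gives
$$c\sqrt{m/M}\le(R_\star+\varepsilon)^2-R_\star^2\le(2R_\star+1)\varepsilon,$$
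which is the required bound. ∎

## D Auxiliary Lemmas

We use four standard results. Their constants do not depend on the dimension.

**Lemma 2** (Equivalence of moments [13, Chapter 5]). *If $P$ is a polynomial of degree at most six in a standard Gaussian vector, then $\|P\|_{L^\ell}\le C_\ell\|P\|_{L^1}$ for every $1\le\ell<\infty$.*

**Lemma 3** (Wick's formula [13, Chapter 3]). *Let $h_i,h_j,h_l$ be jointly Gaussian, centered and of unit variance, with correlations $\rho_{ij},\rho_{jl},\rho_{li}$. Then*
$$\mathbb E[H_2(h_i)H_2(h_j)]=2\rho_{ij}^2,\qquad\mathbb E[H_4(h_i)H_2(h_j)]=0,$$
$$\mathbb E[H_2(h_i)H_2(h_j)H_2(h_l)]=8\rho_{ij}\rho_{jl}\rho_{li},\qquad\mathbb E[H_4(h_i)H_2(h_j)H_2(h_l)]=24\rho_{ij}^2\rho_{il}^2.$$

**Lemma 4** (Gaussian Poincaré inequality in $L^\ell$ [14]). *If $f$ is an integrable, locally Lipschitz function of a standard Gaussian vector and $2\le\ell<\infty$, then*
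$$\|f-\mathbb Ef\|_{L^\ell}\le C_\ell\,\big\|\,\|\nabla f\|\,\big\|_{L^\ell}.$$

**Lemma 5** (Bernstein's inequality [15, Section 2.8]). *Let $V_1,\dots,V_M$ be i.i.d. with sub-exponential norm at most $b$. For every $z>0$, with probability at least $1-2e^{-z}$,*
$$\Big|\frac1M\sum_iV_i-\mathbb EV_1\Big|\le Cb\Big(\sqrt{\frac zM}+\frac zM\Big),$$
*where $C$ is an absolute constant.*
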